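\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{exmp}{Example}
\newtheorem{prop}{Proposition}
\newcommand{\NEXPNP}{\ensuremath{\mathrm{NEXP}^{\mathrm{NP}}}}
\newcommand{\code}{\operatorname{code}}

\begin{document}

\title{The Complexity of Enforcing $K$-Step and Infinite-Step Opacity by Event Insertion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An insertion function protects a discrete event system that is not opaque by adding fictitious events to its output. This paper determines how hard it is to decide whether such a function exists, for $K$-step and infinite-step weak and strong opacity of partially observed nondeterministic finite automata. We fix a set of at least three observable events and a nonempty subset of events that may be inserted any number of times. The intruder is unaware of the insertions and examines every prefix of the output. For both strong notions, the problem is EXPTIME-complete. For $K$-step weak opacity with $K$ in binary, it is EXPTIME-complete if exactly one event is insertable, and \NEXPNP-complete otherwise. For infinite-step weak opacity, it is EXPSPACE-complete if every observable event is insertable, and 2EXPTIME-complete otherwise. The upper bounds for $K$-step weak opacity rest on a normal form: each insertion can be made either independent of the secret or arbitrarily long. It also follows that a system without cycles of insertable events has one insertion function, computed without knowledge of the secret, that enforces each of the four notions whenever it is enforceable.
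\end{abstract}

\section{Introduction}

A system is opaque if an intruder who knows its model and sees its observable events can never be sure that a secret state has been visited. The $K$-step and infinite-step notions let the intruder use later observations to reason about earlier states \cite{SH11,SH12}. Their weak versions protect each instant separately, and their strong versions protect a whole period \cite{SH11,FM15,MYL21}. When verification fails, a standard remedy is to place an insertion function between the system and the intruder \cite{WL14}.

Verification is well understood. In \cite{YL17}, infinite-step weak opacity of an automaton with $n$ states is shown to coincide with $(2^n-2)$-step weak opacity. In \cite{BM21,BM21b}, the weak notions are transformed to and from current-state opacity, whose verification is PSPACE-complete. Algorithms whose running time does not depend on $K$ are given in \cite{BM22,HZL24}. In \cite{LHL23}, Li, Hadjicostis, and Li treat all four notions for nondeterministic automata by means of state-trees and a verifier. They leave for future work the enforcement of these notions by extended insertion functions under constraints.

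Much less is known about the cost of enforcement. In \cite{WL14}, insertion functions are synthesized from a game played on a state estimator. In \cite{LHL20,LHL23b}, insertions are allowed on both sides of a real event, subject to constraints on the inserted events or strings. In \cite{LL22}, insertion is applied to $K$-step and infinite-step weak opacity. For these two notions, a deterministic estimator has to track a family of delayed estimates \cite{YL20,XLY24,Yin26}, and solving the game on it gives a doubly exponential bound. We are not aware of earlier completeness results for enforcing any of the four notions by insertion.

This paper gives such results for every fixed set $E_o$ of at least three observable events and every nonempty set $E_I\subseteq E_o$ of insertable events. Insertions may have any length, the intruder does not know about them, and every prefix of the output must be safe. Table~\ref{tab} shows the classification. Three consequences are worth noting.

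\begin{table}[t]
\centering
\caption{Enforceability by insertion, for $|E_o|\ge3$. Each problem is complete for the class shown.}
\label{tab}
\footnotesize
\setlength{\tabcolsep}{3pt}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ccc}
\hline
Notion & $|E_I|=1$ & $1<|E_I|<|E_o|$ & $E_I=E_o$\\
\hline
Strong, $K$ binary or $\infty$ & EXPTIME & EXPTIME & EXPTIME\\
Weak, $K$ fixed or unary & EXPTIME & EXPTIME & EXPTIME\\
Weak, $K$ binary & EXPTIME & \NEXPNP & \NEXPNP\\
Weak, $K=\infty$ & 2EXPTIME & 2EXPTIME & EXPSPACE\\
\hline
\end{tabular}
\end{table}

First, the equivalences known for verification fail for enforcement. With one insertable event, there is no polynomial-time reduction from infinite-step weak enforceability to $K$-step weak enforceability, even with $K$ in binary. This is unconditional, since EXPTIME $\ne$ 2EXPTIME. Second, the doubly exponential estimator need not be built for finite $K$, or when every event is insertable. Third, forbidding the insertion of a single event moves infinite-step weak opacity from EXPSPACE-complete to 2EXPTIME-complete.

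The main structural observation is that the output of a successful insertion function is again an observation of the system, so the function can be applied to its own output. Iterating it yields a normal form that does not depend on the secret (Section~\ref{sec:normal}). Sections~\ref{sec:K} and~\ref{sec:inf} prove the new upper bounds, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:lang} treats regular constraints on the inserted strings that are given as part of the input.

\section{Preliminaries}

A system is a nondeterministic finite automaton (NFA) $G=(X,E,\delta,X_0)$ with $n=|X|$ states and $X_0\neq\emptyset$. It has observable events $E_o\subseteq E$ and natural projection $P:E^*\to E_o^*$. Its states are partitioned into secret states $X_S$ and non-secret states $X_{NS}$. We write $A=P(L(G))$ for the prefix-closed language of its observations.

For $B\subseteq X$ and $w\in E_o^*$, let $B\cdot w$ be the set of states reachable from $B$ by a string with projection $w$. The estimate after $w$ is $C_w=X_0\cdot w$. The \emph{observer} is the deterministic finite automaton (DFA) whose states are the nonempty estimates and whose transitions are $(C,e,C\cdot e)$. For a language $L$, put $L_w=\{z\mid wz\in L\}$. For an observer state $C$, put $A(C)=\{z\mid C\cdot z\ne\emptyset\}$, so that $A_w=A(C_w)$.

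\emph{Exponential} means $2^{p}$ for a polynomial $p$ in the input size. The class \NEXPNP\ is the second level of the weak exponential hierarchy; see \cite{Haase14}. It consists of the problems of the form $\exists y\,\forall z\,Q(x,y,z)$, where $x$ is the input, $y$ and $z$ have exponential length, and $Q$ is decidable in time exponential in $|x|$. It lies between EXPTIME and EXPSPACE. By \cite{CKS81}, alternating polynomial space, alternating exponential time, and alternating exponential space equal EXPTIME, EXPSPACE, and 2EXPTIME, respectively. Hardness refers to polynomial-time many-one reductions.

\section{Opacity Notions and Enforceability}

A run $x_0e_1x_1\cdots e_lx_l$ of $G$, with $x_0\in X_0$, visits $x_i$ at \emph{instant} $|P(e_1\cdots e_i)|$.

\begin{defn}
Let $K\in\mathbb N\cup\{\infty\}$. The \emph{window} of $w\in A$ consists of the instants $t$ with $0\le t\le|w|$ and $|w|-t\le K$. The word $w$ is
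\begin{itemize}
\item \emph{weakly $K$-deniable} if, for each $t$ in the window, some run with observation $w$ visits a non-secret state at instant~$t$;
\item \emph{strongly $K$-deniable} if some run with observation $w$ visits only non-secret states at the instants in the window.
\end{itemize}
The system is $K$-step weak (strong) opaque if every $w\in A$ is weakly (strongly) $K$-deniable. The case $K=\infty$ is infinite-step opacity.
\end{defn}

These are the four notions studied in \cite{LHL23}, stated in terms of runs. Weak $K$-deniability of $w$ is equivalent to
\begin{equation}\label{eq:weak}
(C_{w'}\cap X_{NS})\cdot v\ne\emptyset\quad\text{whenever } w=w'v,\ |v|\le K .
\end{equation}
Once a notion is fixed, we simply say \emph{deniable}. The \emph{safe language} $T$ consists of the words of $A$ all of whose prefixes are deniable. For $K=\infty$, every prefix of a deniable word is deniable.

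\begin{defn}\label{def:enf}
Let $L_b,L_a\subseteq E_o^*$. An \emph{extended insertion function} is a map $f:A\to E_o^*$ with $f(\varepsilon)=\varepsilon$ and
$$f(we)\in f(w)\,L_b\,e\,L_a\qquad(we\in A,\ e\in E_o).$$
It \emph{enforces} the notion if $f(A)\subseteq T$. The notion is \emph{enforceable} if such a function exists.
\end{defn}

Except in Proposition~\ref{prop:game} and Section~\ref{sec:lang}, we take $L_b=L_a=E_I^*$. A string inserted after an event can then be postponed until the next real event. This replaces each output by one of its prefixes, which is still safe. We may therefore assume that
\begin{equation}\label{eq:ins}
f(\varepsilon)=\varepsilon,\qquad f(we)\in f(w)\,E_I^*\,e .
\end{equation}

\begin{rem}\label{rem:burst}
As in \cite{WL14}, we require every prefix of the output to be deniable. In \cite{LHL20}, the secret is tested only after a real event and its insertions have all been emitted. The two requirements agree for $K=\infty$. Section~\ref{sec:lang} covers both.
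\end{rem}

\begin{exmp}\label{ex:flush}
Let $X_0=\{0,1\}$, $X_S=\{0\}$, and $E_I=\{a\}$, with observable transitions $(1,a,1)$, $(0,a,2)$, $(2,a,2)$, and $(2,b,3)$. Every $a^j$ is deniable. For $j\ge1$, the word $a^jb$ is $K$-deniable exactly when $j\ge K$. Inserting $a^K$ before $b$ enforces $K$-step opacity for any finite $K$, but infinite-step opacity is not enforceable. Thus the threshold $2^n-2$ of \cite{YL17} has no counterpart for enforcement.\hfill$\square$
\end{exmp}

\begin{thm}\label{thm:main}
Fix $E_o$ with $|E_o|\ge3$ and fix a nonempty $E_I\subseteq E_o$. Given $G$, $X_S$, and, where applicable, $K$, deciding enforceability with $L_b=L_a=E_I^*$ has the following complexity.
\begin{enumerate}
\item It is EXPTIME-complete for infinite-step strong opacity, for $K$-step strong opacity with $K$ fixed, unary, or binary, and for $K$-step weak opacity with $K$ fixed or unary.
\item For $K$-step weak opacity with $K$ in binary, it is EXPTIME-complete if $|E_I|=1$, and \NEXPNP-complete if $|E_I|\ge2$.
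\item For infinite-step weak opacity, it is EXPSPACE-complete if $E_I=E_o$, and 2EXPTIME-complete if $E_I\ne E_o$.
\end{enumerate}
The lower bounds hold for NFAs without unobservable events.
\end{thm}

We first record what the usual game construction gives. A \emph{monitor} is a partial DFA whose state after $w$ is defined exactly when $w\in A$, and determines both $C_w$ and whether $w$ is deniable. We call its states deniable or not accordingly. The following monitors are variants of known estimators \cite{SH11,LHL23,Win22,XLY24}.

\emph{Strong, finite $K$.} The age of a run with observation $w$ is $\min\{K+1,|w|-t\}$, where $t$ is the last instant at which it visits a secret state. The age is $K+1$ if there is no such instant. For each $x\in C_w$, store the largest age of a run ending in $x$. Extending a run either resets its age or increments it up to $K+1$, so these maxima can be updated. The word is deniable if and only if some age is $K+1$. There are at most $(K+3)^n$ states.

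\emph{Strong, $K=\infty$.} Store $C_w$ and the subset of it reached by entirely non-secret runs. There are at most $3^n$ states.

\emph{Weak, finite $K$.} Store
\begin{equation}\label{eq:mu}
\mu(w)=(C_{w'},v),\quad w=w'v,\quad |v|=\min\{K,|w|\}.
\end{equation}
This suffices by \eqref{eq:weak}. There are at most $2^n(|E_o|+1)^K$ states.

\emph{Weak, $K=\infty$.} Store $C_w$ and the family of sets on the left of \eqref{eq:weak}. There are at most $2^{n+2^n}$ states.

\begin{prop}\label{prop:game}
Let $L_b$ and $L_a$ be given by NFAs. Enforceability is in EXPTIME for the notions in Theorem~\ref{thm:main}(1), and in 2EXPTIME for the others.
\end{prop}

\begin{IEEEproof}
Play a game on pairs $(C,m)$ of an observer state and a deniable monitor state. The system chooses $e$ with $C\cdot e\ne\emptyset$. The defender moves to a pair $(C\cdot e,m')$ such that a word of $L_beL_a$ leads from $m$ to $m'$ through deniable states. The notion is enforceable if and only if $\varepsilon$ is deniable and the defender can avoid getting stuck from the initial pair. This safety game is built and solved in time polynomial in the sizes of the automata involved.
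\end{IEEEproof}

\section{A Normal Form for Insertion Functions}\label{sec:normal}

In this section, $T$ is any nonempty prefix-closed subset of $A$. An \emph{insertion map} on a nonempty prefix-closed language $L$ is a map on $L$ that satisfies \eqref{eq:ins}. For two such languages, write $L\preceq L'$ if some insertion map on $L$ takes its values in $L'$. Enforceability means $A\preceq T$. We use two facts.

\begin{itemize}
\item[(F1)] Inclusion implies $\preceq$, and $\preceq$ is transitive. Indeed, inserting letters of $E_I$ before the letters of a word of $E_I^*e$ gives a word of $E_I^*e$, so insertion maps are closed under composition.
\item[(F2)] If $g$ witnesses $L\preceq L'$ and $z\in L$, then $L_z\preceq L'_{g(z)}$. The witness is the continuation of $g$ after $z$.
\end{itemize}

For observer states, write $C\preceq D$ if $A(C)\preceq A(D)$. This is a simulation relation. It is the largest relation such that, whenever $C\preceq D$ and $C\cdot e\ne\emptyset$, the set
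$$U(C,D,e)=\{u\in E_I^*\mid D\cdot ue\ne\emptyset,\ C\cdot e\preceq D\cdot ue\}$$
is nonempty. It is thus computable in time $2^{O(n)}$.

\begin{defn}
A \emph{request} is a triple $(C,D,e)$ with $C\preceq D$ and $C\cdot e\neq\emptyset$. It is \emph{tight} if $U(C,D,e)$ is finite, and \emph{loose} otherwise. The \emph{canonical answer} $u^*$ to a tight request is the lexicographically first among the longest words of $U(C,D,e)$.
\end{defn}

Here $C$ is the estimate for the real observation and $D$ is the estimate for the output. The set $U(C,D,e)$ is recognized by a DFA with at most $2^n$ states. Hence tightness and $u^*$ are computable in time $2^{O(n)}$, and $|u^*|<2^n$. None of this depends on $T$.

Call $o\in T$ \emph{viable} if $A_o\preceq T_o$. Thus $A\preceq T$ says that $\varepsilon$ is viable. The next proof iterates a self-map, as one does to retract a graph onto its core \cite{HN92}.

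\begin{lem}\label{lem:iter}
Let $o$ be viable, let $(C,C_o,e)$ be a request, and let $u\in U(C,C_o,e)$. Then some $u'\in U(C,C_o,e)$ contains $u$ as a subsequence and makes $ou'e$ viable. In particular, if the request is tight, then $ou^*e$ is viable.
\end{lem}

\begin{IEEEproof}
Let $g$ witness $A_o\preceq T_o$. Since $T_o\subseteq A_o$, we may define $z_0=ue$ and $z_{i+1}=g(z_i)$. Every $z_i$ lies in $E_I^*e$ and contains $ue$ as a subsequence. By (F2),
$$A_{oz_i}\preceq T_{oz_{i+1}}\subseteq A_{oz_{i+1}}\qquad(i\ge0).$$
The observer is finite, so $C_{oz_i}=C_{oz_j}$ for some $i<j$. By (F1),
$$A_{oz_j}=A_{oz_i}\preceq T_{oz_j},$$
so $oz_j$ is viable. Moreover, $C\cdot e\preceq C_{oz_0}\preceq C_{oz_j}$. Write $z_j=u'e$. If $u$ is a longest word of $U(C,C_o,e)$, then $u'=u$.
\end{IEEEproof}

\begin{thm}\label{thm:normal}
Suppose that $A\preceq T$, and let $J\ge0$. There is an insertion map $f:A\to T$ such that, for every $we\in A$, the triple $(C_w,C_{f(w)},e)$ is a request and the word inserted before $e$ is
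\begin{itemize}
\item the canonical answer, if the request is tight;
\item a word of length at least $J$, if the request is loose.
\end{itemize}
\end{thm}

\begin{IEEEproof}
Define $f$ by induction, keeping $f(w)$ viable and $C_w\preceq C_{f(w)}$. At each step apply Lemma~\ref{lem:iter}, either to $u^*$ or to a word of $U(C_w,C_{f(w)},e)$ of length at least $J$.
\end{IEEEproof}

\begin{cor}\label{cor:univ}
Suppose that no cycle of $G$ has its projection in $E_I^+$. Then there is an insertion map $f^*:A\to A$, depending only on $G$, $E_o$, and $E_I$, such that
$$A\preceq T\iff f^*(A)\subseteq T$$
for every nonempty prefix-closed $T\subseteq A$. It is realized by a transducer with at most $4^n$ states, and $f^*\circ f^*=f^*$.
\end{cor}

\begin{IEEEproof}
No path of $G$ has a projection in $E_I^n$, so all requests are tight. Let $f^*$ always give the canonical answer. It only has to remember the pair $(C,D)$. The equivalence follows from Theorem~\ref{thm:normal}.

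For the last claim, let $u^*$ answer $(C,D,e)$. Write $u^*e=ycz$ with $c\in E_o$, put $D'=D\cdot y$, and let $u\in U(D',D',c)$. If $g$ witnesses $D'\cdot c\preceq D'\cdot uc$, then (F2) gives
$$C\cdot e\preceq D\cdot ycz\preceq D\cdot yuc\,g(z).$$
The word $yuc\,g(z)$ lies in $E_I^*e$ and has length at least $|u^*e|+|u|$. Maximality of $u^*$ forces $u=\varepsilon$. Hence $f^*$ inserts nothing while it reads one of its own outputs.
\end{IEEEproof}

\begin{exmp}
Let $X_0=\{0\}$ and $E_I=\{a\}$, with observable transitions $(0,b,1)$, $(0,a,2)$, and $(2,b,3)$. Then $U(\{0\},\{0\},b)=\{\varepsilon,a\}$. The map $f^*$ sends $b$ to $ab$ and fixes $a$ and $ab$. Hence $\{1\}$ is the only nonempty secret that can be protected. In Example~\ref{ex:flush}, by contrast, the request $(\{1,2\},\{1,2\},b)$ is loose.\hfill$\square$
\end{exmp}

\begin{rem}
Since $f^*$ fixes its outputs, even an intruder who knows $f^*$ cannot exclude that nothing was inserted. This way of protecting a publicly known insertion function appears in \cite{JWL18}; see also \cite{LLL24}. What Corollary~\ref{cor:univ} adds is that one function serves all secrets and all four notions.
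\end{rem}

\section{Enforcement for $K$-Step Weak Opacity}\label{sec:K}

Fix a finite $K$, and let $T$ be the safe language for $K$-step weak opacity. By Theorem~\ref{thm:normal}, the defender needs to make a choice only where it can also overwrite the whole window. We show that exponentially many window contents suffice for this purpose.

A state $m=(B,v)$ of the monitor \eqref{eq:mu} has current estimate $D(m)=B\cdot v$. Write $m\cdot z$ for its successor under $z$. The word $z$ is \emph{safe from} $m$ if $m\cdot z'$ is defined and deniable for every prefix $z'$ of $z$. For $o\in T$, the words safe from $\mu(o)$ are exactly those of $T_o$.

The next construction guesses how long each state will survive. It is related to the reversed automata of \cite{YL17,Win22}.

\begin{lem}\label{lem:nfa}
For every observer state $B$, one can construct in exponential time an NFA $\mathcal N_B$ that accepts $w$ if and only if
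$$((B\cdot w')\cap X_{NS})\cdot v\ne\emptyset$$
for every prefix $w'v$ of $w$ with $|v|\le K$. It has at most $2^n(K+1)^n$ states, all accepting, and its state after $w$ determines $B\cdot w$.
\end{lem}

\begin{IEEEproof}
A state is a pair $(D,r)$ of an observer state and a map $r:X\to\{0,\dots,K\}$ such that $r(x)=K$ for some $x\in D\cap X_{NS}$. It is initial if $D=B$. There is an $e$-transition from $(D,r)$ to $(D\cdot e,r')$ if every $x$ with $r(x)\ge1$ has some $x'\in\{x\}\cdot e$ with $r'(x')\ge r(x)-1$.

Say that $x$ \emph{survives $j$ steps} at a given instant of $w$ if it can generate the next $j$ letters of $w$, or all remaining letters if fewer are left. Along a run of $\mathcal N_B$, induction on $j$ shows that $x$ survives $j$ steps whenever $r(x)\ge j$. This gives the stated condition. Conversely, suppose that the condition holds. At each instant, let $r(x)$ be the largest $j\le K$ such that $x$ survives $j$ steps. These maps form a run.
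\end{IEEEproof}

By \eqref{eq:weak}, the automaton $\mathcal N=\mathcal N_{C_\varepsilon}$ accepts $T$. Likewise, $z$ is safe from $(B,v)$ if and only if $\mathcal N_B$ accepts $vz$.

A \emph{position} is a pair $(C,m)$ with $C\preceq D(m)$. The initial position is $(C_\varepsilon,\mu(\varepsilon))$. If $(C,D(m),e)$ is a tight request, a \emph{canonical move} leads from $(C,m)$ to $(C\cdot e,m\cdot u^*e)$.

\begin{defn}\label{def:closed}
A set $R$ of positions is \emph{closed} if, for every $(C,m)$ reachable from $R$ by zero or more canonical moves,
\begin{itemize}
\item[(a)] $m$ is deniable, and $u^*e$ is safe from $m$ for every tight request $(C,D(m),e)$;
\item[(b)] for every loose request $(C,D(m),e)$, there is $u\in E_I^*$ with $|u|\ge K$ such that $ue$ is safe from $m$ and $(C\cdot e,m\cdot ue)\in R$.
\end{itemize}
\end{defn}

\begin{prop}\label{prop:closed}
$K$-step weak opacity is enforceable if and only if the initial position belongs to a closed set with at most $1+|E_o|4^n(K+1)^n$ elements.
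\end{prop}

\begin{IEEEproof}
($\Longleftarrow$) Answer tight requests canonically and loose requests as in (b). The current position is always reachable from $R$ by canonical moves, and the output stays in $T$.

($\Longrightarrow$) Call $(C,o)$ \emph{good} if $o$ is viable and $C\preceq C_o$. Consider a triple $(C',e,\nu)$ of an observer state, an observable event, and a state of $\mathcal N$. A \emph{witness} for it is a word $o_1ve$ such that $v\in E_I^K$, the pair $(C',o_1ve)$ is good, and some run of $\mathcal N$ on $o_1ve$ is in $\nu$ after $o_1$. For every triple that has a witness, choose one and put $(C',\mu(o_1ve))$ into $R$. Add the initial position. The size bound follows from Lemma~\ref{lem:nfa}.

Every position of $R$ has the form $(C,\mu(o))$ with $(C,o)$ good. By Lemma~\ref{lem:iter}, such positions satisfy (a), and canonical moves preserve this form.

It remains to prove (b) for a good pair $(C,o)$ and a loose request $(C,C_o,e)$. Lemma~\ref{lem:iter} gives $u_1\in E_I^*$ and $u_2\in E_I^K$ such that $(C\cdot e,ou_1u_2e)$ is good. Take a run of $\mathcal N$ on $ou_1u_2e$, and let $\nu$ be its state after $ou_1$. Then $(C\cdot e,e,\nu)$ has a witness. Let $o_1ve$ be the chosen one.

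Joining the two runs at $\nu$ shows that $\mathcal N$ accepts $ou_1ve$. So $u_1ve$ is safe from $\mu(o)$. The state $\nu$ determines the estimate, so $C_{ou_1}=C_{o_1}$. Since $|ve|\ge K$, it follows that $\mu(ou_1ve)=\mu(o_1ve)$. Hence $u=u_1v$ satisfies (b).
\end{IEEEproof}

\begin{thm}\label{thm:Kupper}
With $K$ in binary, enforceability of $K$-step weak opacity is in \NEXPNP. If $|E_I|=1$, it is in EXPTIME.
\end{thm}

\begin{IEEEproof}
A position has a description of exponential length. Guess a set $R$ of positions that contains the initial one and obeys the size bound of Proposition~\ref{prop:closed}.

Every position reachable from $R$ by canonical moves is reachable by at most $4^n+K$ of them. To see this, note that the pair $(C,D(m))$ and the real event determine both the output of a move and the next pair. Each move outputs at least one event. The final position is therefore determined by the last $K$ real events and the pair just before them. Any cycle of pairs before that point can be removed.

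Choose universally an element of $R$ and at most $4^n+K$ canonical moves. Let $(C,m)$ be the resulting position, with $m=(B,v)$. Condition (a) is checked directly. For (b), try each $(C\cdot e,(B',v'))\in R$ with $|v'|=K$, and test whether
$$L(\mathcal N_B)\ \cap\ vE_I^KE_I^*e\ \cap\ \{yv'\mid B\cdot y=B'\}$$
is nonempty. All three languages have NFAs of exponential size, so the test takes exponential time. This proves the first claim.

Now let $E_I=\{a\}$. Let $R_0$ consist of the initial position and all positions $(C',\mu(oa^Ke))$. Such a position is determined by $C'$, $C_o$, and $e$, so $R_0$ can be listed in exponential time. The set constructed in Proposition~\ref{prop:closed} is contained in $R_0$.

Start with $R=R_0$. Repeatedly delete an element from which canonical moves reach a position that violates (a) or (b) for the current $R$. This ends with the largest closed subset of $R_0$. It suffices to implement the deletion test in exponential time.

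Since $m\cdot a^K=(D(m),a^K)$, condition (b) splits into two parts:
\begin{itemize}
\item[(b1)] $a^K$ is safe from $m$;
\item[(b2)] some $a^je$ is safe from $m'=(D(m),a^K)$ and satisfies $(C\cdot e,m'\cdot a^je)\in R$.
\end{itemize}
Condition (b2) depends only on $R$ and the request. It is tested as above for each of the at most $4^n$ reachable pairs.

For (a) and (b1), let $(C,(B,v))$ be the element being tested. Let $Y$ consist of the outputs of all sequences of canonical moves from it, optionally followed by $a^K$ if the last pair has a loose request. The language $Y$ has an NFA of exponential size. Conditions (a) and (b1) hold at all reachable positions if and only if $vY\subseteq L(\mathcal N_B)$.

The complement of $L(\mathcal N_B)$ also has an NFA of exponential size. It guesses a prefix $w'$, follows $(B\cdot w')\cap X_{NS}$ for at most $K$ letters, and accepts if this set becomes empty. The inclusion is therefore decidable in exponential time.
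\end{IEEEproof}

\section{Enforcement for Infinite-Step Weak Opacity}\label{sec:inf}

For $K=\infty$, a long insertion does not erase the past. If $E_I=E_o$, however, all the time that the observer spends in one strongly connected component (SCC) can be handled by a single choice.

Let $M$ be the monitor restricted to its deniable states, and let $T(m)$ be the language it generates from $m$. Say that $m$ \emph{wins} $C$ if $A(C)\preceq T(m)$.

\begin{prop}\label{prop:scc}
Let $E_I=E_o$, and let $S$ be the SCC of $C$ in the observer. Then $m$ wins $C$ if and only if some state $m'$ reachable from $m$ in $M$ satisfies the following for every observer transition $(C_1,e,C_2)$ with $C_1\in S$:
\begin{itemize}
\item[(i)] if $C_2\in S$, some closed walk of $M$ through $m'$ contains the event $e$;
\item[(ii)] if $C_2\notin S$, there is a word $u$ such that $m'\cdot ue$ is defined in $M$ and wins $C_2$.
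\end{itemize}
\end{prop}

\begin{IEEEproof}
($\Longleftarrow$) While the real estimate stays in $S$, keep $m'$ reachable from the current state of $M$. On an event $e$ that stays in $S$, insert a path to $m'$ and then the part of the closed walk in (i) that precedes $e$. After $e$, the state $m'$ is still reachable. On an event that leaves $S$, insert a path to $m'$ and then the word $u$ in (ii). Continue with a map witnessing that $m'\cdot ue$ wins $C_2$.

($\Longrightarrow$) Consider the pairs $(C',m')$ such that $C'\in S$, the state $m'$ is reachable from $m$, and $m'$ wins $C'$. Choose one for which the set of states reachable from $m'$ is minimal under inclusion.

Let $(C_1,e,C_2)$ be a transition with $C_1\in S$, and let $z$ lead from $C'$ to $C_1$. Applying (F2) to $ze$ gives a word $u$ such that $m'\cdot ue$ wins $C_2$. This proves (ii). If $C_2\in S$, then $(C_2,m'\cdot ue)$ is one of the pairs considered. By minimality, $m'$ is reachable from $m'\cdot ue$, which proves (i).
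\end{IEEEproof}

\begin{thm}\label{thm:infupper}
If $E_I=E_o$, enforceability of infinite-step weak opacity is decidable in space $2^{O(n)}$.
\end{thm}

\begin{IEEEproof}
Check that $\varepsilon$ is deniable. Then decide recursively, by Proposition~\ref{prop:scc}, whether the initial state of $M$ wins $C_\varepsilon$. A call enumerates the states $m'$, the transitions from $S$, and the candidates for $m'\cdot ue$.

A state of $M$ takes $n+2^n$ bits. By Savitch's theorem \cite{Sav70}, each reachability test in $M$ takes space $2^{O(n)}$, and $M$ is never stored. Each recursive call concerns a strictly later SCC of the observer, so the depth is at most $2^n$.
\end{IEEEproof}

\section{Lower Bounds}\label{sec:lower}

A reduction faces two obstacles. Since $T\subseteq A$, every string intended for the defender can also be produced by the system. In addition, if all events are insertable, the defender can forge moves of the system. We handle the first by placing the defender's choices in loops, where it can override what the system did. We handle the second by giving the system exits that remain available in the output only if nothing was forged.

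\subsection{Printing machines}

A \emph{printing machine} $Z$ is an alternating one-tape Turing machine with a given initial configuration and a space bound in unary. For each scanned symbol, a universal state has two transitions, numbered $0$ and $1$. A configuration without transitions is \emph{dead}. The machine may also enter an \emph{idle} loop, which it never leaves and in which it prints nothing.

Each transition prints at most one of the symbols $0$, $1$, $+$, $?$, $\$$. For a given $k\ge1$ in unary, the machines that we use print a sequence of \emph{records} $+\rho$ and separators $\$$, followed by at most one \emph{query} $?\rho$. Here $\rho\in\{0,1\}^k$.

A \emph{step} is a pair of a head position and a transition. Let $\Delta$ be the set of steps. As in \cite{Koz77}, a word over $\Delta$ describes a computation if and only if it is accepted by each of polynomially many DFAs of polynomial size. One follows the control state and the head, and one follows each tape cell. We call them \emph{checkers}.

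In round $i$ of the \emph{game of} $Z$, the system chooses a bit $x_i$, and the defender answers with a step $y_i$. A finite play is \emph{legal} if $y_1y_2\cdots$ is a computation in which every $y_i$ leaving a universal state uses transition $x_i$. We include this last condition in the control checker. A play is \emph{correct} if it is legal and has not printed a record $+\rho$ and the query $?\rho$ with at most one $\$$ between them. The defender \emph{wins} if it has a strategy that keeps every finite play correct.

The machine is \emph{$d$-bounded} if every computation becomes dead or idle after fewer than $2^d-1$ steps. In that case, the defender wins if it can keep the first $2^d-1$ rounds correct.

\begin{lem}\label{lem:games}
Deciding whether the defender wins is
\begin{itemize}
\item[(a)] EXPTIME-hard for $d$-bounded machines that print nothing;
\item[(b)] EXPSPACE-hard for $d$-bounded machines;
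\item[(c)] 2EXPTIME-hard in general.
\end{itemize}
Here $d$ is given in unary.
\end{lem}

\begin{IEEEproof}
For (a), take an alternating polynomial-space machine that halts on all branches. Make its accepting states idle and its rejecting states dead.

For (b) and (c), we use the guess-and-challenge technique of \cite{CKS81}. Let $Z'$ be an alternating one-tape machine that halts on all branches and uses $2^h$ cells, with $h$ polynomial in the input size. The machine $Z$ stores the state, head position, and scanned symbol of $Z'$, together with the parity of the time $t$. The record $(t\bmod2,i,\gamma)$ says that cell $i$ contains $\gamma$ at time $t$. First, $Z$ prints the records for time $0$, followed by $\$$.

To pass from $t$ to $t+1$, the machine $Z$ chooses a transition of $Z'$, existentially or universally as $Z'$ does. For each cell $i$ in turn, it guesses existentially the content $\gamma$ at time $t$. It then chooses universally between two actions:
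\begin{itemize}
\item choose universally $\gamma'\ne\gamma$, print the query $(t\bmod2,i,\gamma')$, and become idle;
\item compute the new content of cell $i$, print its record for time $t+1$, and remember it if the head moves to $i$.
\end{itemize}
After the last cell it prints $\$$. It becomes idle when $Z'$ accepts and dead when $Z'$ rejects.

Only records for times $t$ and $t+1$ are separated from a query by at most one $\$$, and the parity excludes the latter. Suppose that all earlier guesses were true. Then a true guess survives every query, whereas a false guess loses to the query with the true content. So the defender wins if and only if $Z'$ accepts. This proves (c). Each simulated step takes exponential time. If $Z'$ runs in exponential time, then $Z$ is therefore $d$-bounded for a polynomial $d$, which proves (b).
\end{IEEEproof}

The condition on records can be tested one suffix at a time. Define an NFA $\mathcal F$ that reads plays, has only accepting states, and has an initial state $\iota$ without incoming transitions. If the first step does not print $+$, it moves to a sink that reads everything. Otherwise it guesses $i\le k$ and stores the $i$th bit of this record. It moves to the sink at the second $\$$. If the $i$th bit of the query comes first, it blocks when that bit equals the stored one, and moves to the sink otherwise. The NFA has $O(k^2)$ states. \emph{A legal play is correct if and only if $\mathcal F$ accepts all its suffixes.}

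\subsection{From games to insertion}

\begin{prop}\label{prop:hard}
Let $|E_o|\ge3$ and $E_I\ne\emptyset$. For every $K\le\infty$, enforceability is EXPTIME-hard for both weak and strong opacity. For infinite-step weak opacity it is EXPSPACE-hard, and it is 2EXPTIME-hard if $E_I\ne E_o$.
\end{prop}

\begin{IEEEproof}
Choose distinct observable events $a$, $b$, $\#$ with $a\in E_I$, and with $b\notin E_I$ if $E_I\ne E_o$. We reduce from Lemma~\ref{lem:games}. Parts (a) and (b) form the \emph{bounded case}. Part (c) is used only when $b\notin E_I$. In this proof, deniable means weakly $\infty$-deniable.

\emph{Step 1: Clocks.} In the bounded case, the system supplies a digit along with each bit, so its letters form the set $\Lambda=\{0,1\}\times\{1,\dots,d\}$. The checkers and $\mathcal F$ ignore the digits. The \emph{clock} $\mathcal H_j$ is a two-state DFA that checks that any two occurrences of digit $j$ have a larger digit between them.

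A word accepted by all clocks contains $d$ at most once. By induction on $d$, it has length at most $2^d-1$. The ruler word $W_d$ attains this length, where $W_1=1$ and $W_{j+1}=W_j\,(j{+}1)\,W_j$. Related counters are used in \cite{BM21b}. In the unbounded case, $\Lambda=\{0,1\}$ and there are no clocks.

\emph{Step 2: Encoding.} Identify $\Lambda$ with $\{1,\dots,p\}$ and $\Delta$ with $\{0,\dots,q-1\}$. A \emph{block}
$$a^x\,b\,a^{p-x}\,b\,a^j\,b\qquad(1\le x\le p,\ j\ge0)$$
encodes the round $(x,j\bmod q)$. Call the checkers and $\mathcal F$ the \emph{tests}. Give each test and each clock $\mathcal B$ its own name $c_{\mathcal B}\in\{a,b\}^\ell$, with a common length $\ell$.

For an automaton $\mathcal B$ over $\Lambda\times\Delta$ and a name $c$, define an NFA $\langle\mathcal B,c\rangle$ of polynomial size as follows. It decodes blocks deterministically and makes a transition of $\mathcal B$ at the last $b$ of each block. Between blocks, its states are those of $\mathcal B$. From an accepting state of $\mathcal B$, it may also read $\#c$ and stop.

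Let $\mathcal F^+$ be $\mathcal F$ with an additional initial, non-accepting state $\sigma$. On every letter, $\sigma$ moves to $\sigma$ or to $\iota$. Let $\mathcal U$ be a one-state automaton that accepts everything. The system $G$ is the disjoint union of
\begin{enumerate}
\item $\langle\mathcal U,c_{\mathcal B}\rangle$ for every test $\mathcal B$, with all states secret;
\item $\langle\mathcal B,c_{\mathcal B}\rangle$ for every checker and every clock $\mathcal B$, with no secret states;
\item $\langle\mathcal F^+,c_{\mathcal F}\rangle$, whose secret states are exactly the between-block states other than $\iota$.
\end{enumerate}
Thus $A$ consists of the prefixes of the words $\beta\#c_{\mathcal B}$, where $\beta$ is a sequence of blocks and $\mathcal B$ is either a test or a clock that accepts the play encoded by $\beta$.

\emph{Step 3: Deniable words.} Let $\beta$ encode $\pi$. For a checker or a clock $\mathcal B$, the word $\beta\#c_{\mathcal B}$ is a deniable observation if and only if $\mathcal B$ accepts $\pi$.

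Now consider $\beta\#c_{\mathcal F}$. At the instant after $t$ blocks, a run is in a non-secret state exactly when it is in $\iota$. Such a run on the whole word exists if and only if $\mathcal F$ accepts the suffix of $\pi$ after $t$ rounds. At all other instants, every run of component 3 is in a non-secret state. Therefore
\begin{equation}\label{eq:tests}
\pi\text{ is correct}\iff\beta\#c_{\mathcal B}\text{ is deniable for all tests }\mathcal B.
\end{equation}

\emph{Step 4: A winning strategy gives an insertion function.} Before the last $b$ of each block, insert fewer than $q$ copies of $a$, so that the block encodes the answer of the strategy. Insert nothing else. The output encodes a correct play with the same letters of $\Lambda$ as the input. By Step~3, every $\beta\#c\in A$ has a deniable image. All prefixes of that image are deniable as well.

\emph{Step 5: An insertion function gives a winning strategy.} Let $f$ enforce opacity. Given bits $x_1,\dots,x_t$, let $\beta$ consist of the corresponding blocks with $j=0$. In the bounded case, take $t=2^d-1$ and use the digits of $W_d$. Then $\beta\#c\in A$ for every name $c$.

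A word of $A$ has at most one $\#$, followed by at most $\ell$ letters. Hence $f(\beta\#c)=\beta'\#c$, where $\beta'$ is a sequence of blocks that does not depend on $c$.

No $b$ has been inserted. In the unbounded case, this holds because $b\notin E_I$. In the bounded case, all clocks accept the play encoded by $\beta'$, so $\beta'$ has at most $2^d-1$ blocks.

So only copies of $a$ have been inserted. None lies before the second $b$ of a block, because that part already contains $p$ copies. The $i$th block of $\beta'$ thus encodes the $i$th letter of the system together with some step $y_i$. It is complete when the $i$th real block ends, so $y_i$ depends only on $x_1,\dots,x_i$. This defines a strategy, and it wins by \eqref{eq:tests}.

Finally, for machines that print nothing, omit the test $\mathcal F$ and component 3. Every remaining component is entirely secret or entirely non-secret. For each notion and each $K$, the deniable words are then those generated by a non-secret component. The EXPTIME-hardness therefore holds for all of them.
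\end{IEEEproof}

\subsection{Finite windows}

The test $\mathcal F$ is of no use for finite $K$, since padding a block pushes all earlier records out of the window. In the next reduction, the defender makes its first choice at the end of one loop and its second at the beginning of another. No padding is possible between them.

\begin{prop}\label{prop:sigma}
If $|E_o|\ge3$ and $|E_I|\ge2$, then enforceability of $K$-step weak opacity with $K$ in binary is \NEXPNP-hard.
\end{prop}

\begin{IEEEproof}
\emph{Step 1: Formulas and machines.} Take a problem $\exists y\,\forall z\,Q(x,y,z)$ in \NEXPNP. Apply the Cook--Levin tableau construction to $\neg Q$. This gives a formula in conjunctive normal form of exponential size, for which one can decide in polynomial time whether a given literal occurs in a given clause. By repeating clauses, we index them by $\{0,1\}^k$ with $k\ge1$.

Let $V_1$ contain the variables for $y$. Let $V_2$ contain those for $z$ and for the tableau. Then $x$ is a positive instance if and only if
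\begin{itemize}
\item[($*$)] there is an assignment to $V_1$ such that every assignment to $V_2$ leaves some clause unsatisfied.
\end{itemize}

For $i=1,2$, let $Z_i$ be a nondeterministic polynomial-space printing machine that runs through $V_i$. It chooses a value for each variable and prints $+\rho$ for every clause $\rho$ satisfied by that choice. The value is kept in the finite control and affects only what is printed. Hence the complete computations of $Z_i$ correspond to the assignments to $V_i$, and they all have the same length. Let $N$ be an exponential bound on both lengths. Here the checkers of $Z_i$ test for \emph{complete} computations.

\emph{Step 2: Encoding.} Choose distinct $a,b\in E_I$ and a third observable event $\#$. Put $\Sigma=\{a,b\}$, and identify $\Sigma^k$ with the clause indices. Number the steps of both machines by $1,\dots,q$, and let $\code(j)=a^jba^{q+1-j}b$. All codes have length $q+3$. A nonempty concatenation of codes starts with $a$ and contains no $bb$. For a checker $\mathcal B$, put
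$$L^{\mathcal B}=\begin{cases}\Sigma^*\,bb\,\code(L(\mathcal B)\setminus\{\varepsilon\})&\text{if $\mathcal B$ belongs to }Z_1,\\ \code(L(\mathcal B))&\text{if $\mathcal B$ belongs to }Z_2.\end{cases}$$
These languages have NFAs of polynomial size, and in the second case DFAs of polynomial size.

Call $\beta_i\in\Sigma^*$ \emph{valid} if it lies in $L^{\mathcal B}$ for all checkers of $Z_i$. In the first case, the displayed $bb$ is necessarily the last occurrence of $bb$, so all checkers read the same computation. A valid $\beta_i$ therefore determines an assignment to $V_i$. All valid words $\beta_2$ have the same length.

\emph{Step 3: The system.} Give the checkers distinct names $c_{\mathcal B}\in\Sigma^\ell$, and let $\Delta_i$ be the set of steps of $Z_i$. The components of $G$ generate the prefixes of the following languages:
\begin{enumerate}
\item $L^{\mathcal B}\,\#\,\Sigma^*\,\#\#\,c_{\mathcal B}$, for each checker of $Z_1$;
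\item $\Sigma^*\,\#\,L^{\mathcal B}\,\#\#\,c_{\mathcal B}$, for each checker of $Z_2$;
\item $\Sigma^*\,\#\,(\Sigma^*\setminus L^{\mathcal B})\,\#\,\Sigma^*$, for each checker of $Z_2$;
\item $\Sigma^*\,bb\,\code(\Delta_1^+)\,\#\,\code(\Delta_2^*)\,\#\,\Sigma^*$.
\end{enumerate}
Components 1--3 have no secret states.

In component 4, an instant is \emph{critical} if it directly follows the code of a step that prints $+$, in one of the two coded parts. A run may select at most one critical instant. It is in a secret state exactly at the critical instants that it does not select. After a selection, it guesses $i\le k$ and stores the $i$th bit of that record. It blocks if the $i$th letter after the second $\#$ equals this bit. A run that selects nothing is subject to no such test. This component has polynomial size. Set
$$K=2N(q+3)+k+2 .$$

Let $\beta_1$ and $\beta_2$ be valid, $\rho\in\Sigma^k$, and $z\in\Sigma^*$. Only component 4 generates $\beta_1\#\beta_2\#\rho z$. Some run on this word selects a given critical instant if and only if the corresponding record differs from $\rho$. All critical instants lie in the window of $\beta_1\#\beta_2\#\rho$. Consequently:
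\begin{itemize}
\item[(i)] if the two assignments leave clause $\rho$ unsatisfied, then $\beta_1\#\beta_2\#\rho z$ is weakly $\infty$-deniable, and so lies in $T$;
\item[(ii)] otherwise, $\beta_1\#\beta_2\#\rho\notin T$.
\end{itemize}

\emph{Step 4: ($*$) implies enforceability.} Let $\pi_1$ be the computation of $Z_1$ for the assignment in ($*$). Insert $bb\,\code(\pi_1)$ before the first $\#$, which makes the first part of the output valid. If the word $\beta_2$ between the first two symbols $\#$ is valid and the next event is in $\Sigma$, insert before that event the index of an unsatisfied clause. Insert nothing else.

Every observation extends to one of the form $\beta_1\#\beta_2\#\#c_{\mathcal B}$, or of the form $\beta_1\#\beta_2\#z$ with $z\in\Sigma^+$. In the first case, the image is generated by the non-secret component with name $c_{\mathcal B}$. In the second case, the image is generated by a component of type 3 if $\beta_2$ is invalid, and is safe by (i) if $\beta_2$ is valid.

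\emph{Step 5: Enforceability implies ($*$).} Let $f$ enforce opacity. Fix a valid $\beta_1$, and let $\beta_2$ be any valid word. Then $\beta_1\#\beta_2\#\#c_{\mathcal B}\in A$ for every checker $\mathcal B$.

A word of $A$ contains at most three symbols $\#$. A third one comes directly after the second and is followed by at most $\ell$ letters. Hence
$$f(\beta_1\#\beta_2\#\#c_{\mathcal B})=\beta_1'\#\beta_2'\#\#c_{\mathcal B},$$
where $f(\beta_1\#)=\beta_1'\#$ and $f(\beta_1\#\beta_2\#)=\beta_1'\#\beta_2'\#$. These words lie in $A$ for all $\mathcal B$, so $\beta_1'$ and $\beta_2'$ are valid. The word $\beta_2'$ contains $\beta_2$ as a subsequence and has the same length. Thus $\beta_2'=\beta_2$. The word $\beta_1'$ determines an assignment to $V_1$ that does not depend on $\beta_2$.

Now continue $\beta_1\#\beta_2\#$ by $a^{k+\ell+2}$. The image is $\beta_1'\#\beta_2\#z$ with $|z|\ge k+\ell+2$, which forces $z\in\Sigma^*$. By (ii), the first $k$ letters of $z$ name an unsatisfied clause. Since $\beta_2$ was arbitrary, ($*$) holds.
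\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
The upper bounds are given by Proposition~\ref{prop:game} and Theorems~\ref{thm:Kupper} and~\ref{thm:infupper}. The lower bounds are given by Propositions~\ref{prop:hard} and~\ref{prop:sigma}, whose constructions use no unobservable events.
\end{IEEEproof}

\section{Enforcement under Inserted Language Constraints}\label{sec:lang}

With the inserted language constraints of \cite{LHL23b}, insertion functions need not be closed under composition. The difference in complexity between finite and infinite windows then disappears.

\begin{thm}\label{thm:lang}
Let $|E_o|\ge3$, and let $L_b$ and $L_a$ be given by NFAs as part of the input. Enforceability is EXPTIME-complete for the notions in Theorem~\ref{thm:main}(1). It is 2EXPTIME-complete for infinite-step weak opacity and for $K$-step weak opacity with $K$ in binary. The same holds if only the words $f(w)$, and not all their prefixes, have to be deniable.
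\end{thm}

\begin{IEEEproof}
The upper bounds follow from Proposition~\ref{prop:game}. For the variant, allow a move to pass through monitor states that are not deniable.

In the instances of Proposition~\ref{prop:hard}, the deniable words form a prefix-closed language. That proposition thus gives the lower bounds under both requirements, except for weak opacity with binary $K$.

For this remaining case, use its unbounded construction with $L_b=\{a^j\mid j<q\}$ and $L_a=\{\varepsilon\}$. Step~4 of its proof respects these constraints and produces weakly $\infty$-deniable words. In the machine of Lemma~\ref{lem:games}(c), a record and a query with at most one $\$$ between them span at most $N$ steps, for some exponential $N$. Put $K=N(p+q+2)+\ell+1$.

Suppose that every $f(w)$ is weakly $K$-deniable. Step~5 of the same proof extracts a strategy, and its output blocks have length at most $p+q+2$. If the strategy does not win, take a shortest play of it that is not correct, and let $\beta'$ be the output that encodes it. If a checker $\mathcal B$ rejects the play, then $\beta'\#c_{\mathcal B}$ has only secret runs. Otherwise, $\mathcal F$ rejects a suffix of at most $N$ rounds, and the instant at which this suffix begins lies in the window of $\beta'\#c_{\mathcal F}$. In both cases a value of $f$ is not deniable, a contradiction.
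\end{IEEEproof}

\section{Conclusions and Future Work}

For at least three observable events and any nonempty set of insertable events, we have determined the complexity of enforcing $K$-step and infinite-step weak and strong opacity against an intruder who is unaware of the insertions and examines every prefix. Four complexity classes occur, from EXPTIME to 2EXPTIME. The normal form shows that the defender's choices need to depend on the secret only where arbitrarily long insertions are possible.

Theorem~\ref{thm:main} does not cover systems with two observable events, fixed unequal sets of events insertable before and after a real event, or the variant of Remark~\ref{rem:burst} for finite $K$. The upper bounds of Theorem~\ref{thm:lang} apply to these cases, and their exact complexity is left open.

\end{document}
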